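# Exact minimax risk and least favorable copulas for the lower-tail Spearman's rho

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the lower-tail Spearman's rho $\rho(p)$ can be estimated, at a given threshold $p$, from $n$ independent observations with unknown continuous margins. We show that the largest asymptotic variance of the empirical copula estimator, over all copulas, is

$$
\sigma_*^2(p)=\frac{36\,q^5(1-q)}{p^6(4-3p)^2},\qquad q=\min(p,5/6).
$$

It is attained by a copula that is countermonotone on $[0,q]^2$ and comonotone on $[q,1]^2$. Whenever $np\to\infty$, including when $p\to0$, the minimax mean squared error over all estimators is $\{1+o(1)\}\sigma_*^2(p)/n$. Restricting the model to infinitely differentiable copulas does not change this conclusion. In the same regime, the Bernstein-smoothed estimator of Lyu, Ouimet and Susam with degree $m$ attains the exact constant if $m^2p/n\to\infty$, and it misses even the minimax rate if $m^2p/n\to0$. Their default degree $\lfloor n^{2/3}\rfloor$ is therefore asymptotically minimax for $p\gg n^{-1/3}$ and rate-suboptimal for $n^{-1}\ll p\ll n^{-1/3}$.

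## 1. Introduction

Spearman's rho averages concordance over a whole bivariate distribution. When interest lies in jointly small values, it can be replaced by the lower-tail version of Schmid and Schmidt [8], which integrates the copula over $[0,p]^2$ only. This localization costs precision, because few observations inform a small square.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from a distribution $H$ with continuous margins and copula $C$. The usual estimator of $\rho(p)$ substitutes the empirical copula for $C$. Lyu, Ouimet and Susam [6] first apply a Bernstein operator of degree $m$. They prove that the Gaussian limit is unchanged when the thresholds stay away from zero, $\sqrt n/m\to0$, and $C$ satisfies two regularity assumptions. Their simulations often favor smoothing under weak dependence, and they list adaptive degrees and the limit $p\downarrow0$ as open directions. This raises the question of how much any degree selector, or any other estimator, can gain.

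The closest earlier bounds concern the global coefficient $\rho_S=\rho(1)$. Hoeffding's representation of $\rho_S$ by a kernel of order three [3] bounds the asymptotic variance by $3(1-\rho_S^2)$. Koike and Hofert [4] compute worst-case variances for transformed rank correlations, but for estimators that use the true margins. Maximizing the projection variance of a bounded kernel is a continuous form of the problem of maximizing a sum of squared degrees, studied for graphs in [1] and for hypergraphs in [10]. It is dual to a moment problem for sums treated by Li and Prokhorov [5]. Their bound and Hoeffding's kernel together give the value $3125/1296$ at $p=1$, so we claim no novelty for that endpoint.

These results do not cover $p<1$. The functional then depends on two unknown quantiles, and observations that are small in only one coordinate affect the ranks of those that are small in both.

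The contribution of this paper is to solve the extremal problem at every threshold and to deduce the exact asymptotic minimax risk. For $5/6\le p<1$, we show that the influence function is, up to an affine transformation, the projection of a bounded kernel built from the unknown copula. For $p<5/6$, the resulting bound is no longer sharp, and it is too large by a factor of order $p^{-5}$ in the tail. The main work is a second inequality, which balances the variation within and between three quadrants and gives the exact constant.

Section 2 states the variance bound, the minimax theorem and their consequences for Bernstein smoothing. Section 3 gives confidence intervals, and Section 4 concludes. The proofs are in Appendices A and B.

## 2. Minimax estimation of the lower-tail Spearman's rho

For $p\in(0,1]$, define

$$
\rho(p)=\frac{\int_{[0,p]^2}C(u,v)\,du\,dv-p^4/4}{D(p)},\qquad D(p)=\frac{p^3}{3}-\frac{p^4}{4}.\tag{2.1}
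$$

Let $(U_i,V_i)\sim C$ be the observations transformed by their true marginal distribution functions. Let $(\widehat U_i,\widehat V_i)$ be their ranks divided by $n$. The empirical copula $C_n$ is the empirical distribution function of the latter pairs.

The Bernstein operator is $B_mf(u,v)=\mathsf Ef(N_u/m,N'_v/m)$, where $N_u\sim\mathrm{Bin}(m,u)$ and $N'_v\sim\mathrm{Bin}(m,v)$ are independent. Replacing $C$ in (2.1) by $C_n$ gives $\widehat\rho_n(p)$, and replacing it by $B_mC_n$ gives the estimator $\widehat\rho_{m,n}(p)$ of [6].

Throughout, $c$ denotes a positive absolute constant whose value may change from line to line.

### 2.1. The largest asymptotic variance

Put $g(u)=(p-u)_+$. For $(U,V)\sim C$, let

$$
h(u,v)=g(u)g(v)-\mathsf E[g(V)\mathbf 1\{u\le U<p\}]-\mathsf E[g(U)\mathbf 1\{v\le V<p\}],
$$

and set $\sigma_C^2(p)=\mathsf{Var}\{h(U,V)\}/D(p)^2$. The first result is the classical linearization of a bivariate rank statistic (see [7]), with a remainder that is uniform in $C$ and $p$.

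**Proposition 2.1 (Uniform linearization).** *For every copula and all $n,p$ with $np\ge1$,*

$$
\Big\|\widehat\rho_n(p)-\rho(p)-\frac1{nD(p)}\sum_{i=1}^n\{h(U_i,V_i)-\mathsf Eh(U,V)\}\Big\|_{L^2}\le\frac{c}{np}.
$$

Thus $\sigma_C^2(p)$ is the asymptotic variance of $\widehat\rho_n(p)$ for every copula. Under the assumptions of [6], it is the variance of their limit $\mathbb Z(p)$.

For $t\in(0,1)$, let $C^{[t]}$ be the copula under which $V=t-U$ if $U\le t$, and $V=U$ otherwise.

**Theorem 2.2 (Sharp variance bound).** *Let $p\in(0,1]$ and $q=\min(p,5/6)$. Every copula $C$ satisfies*

$$
\sigma_C^2(p)\le\sigma_*^2(p):=\frac{q^5(1-q)}{4D(p)^2}=
\begin{cases}
\dfrac{36(1-p)}{p(4-3p)^2},&p\le5/6,\\[3mm]
\dfrac{3125}{1296\,p^6(4-3p)^2},&p\ge5/6,
\end{cases}
$$

*with equality for $C=C^{[q]}$.*

The countermonotone block fills the whole tail square until $p=5/6$, and then it stops growing. The formula gives $9/4\le p\,\sigma_*^2(p)\le3$ for all $p$, and $p\,\sigma_*^2(p)\to9/4$ as $p\downarrow0$.

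### 2.2. Minimax risk and the Bernstein degree

For an estimator $\widetilde\rho$, which need not be rank-based, let

$$
\mathcal R_{n,p}(\widetilde\rho)=\sup_H\mathsf E\{\widetilde\rho-\rho(p)\}^2,
$$

where $H$ ranges over all bivariate distributions with continuous margins.

**Theorem 2.3 (Exact asymptotic minimax risk).** *If $np\ge1$, then*

$$
\{1-c(np)^{-1/3}\}\frac{\sigma_*^2(p)}{n}\le\inf_{\widetilde\rho}\mathcal R_{n,p}(\widetilde\rho)\le\mathcal R_{n,p}(\widehat\rho_n)\le\{1+c(np)^{-1/2}\}\frac{\sigma_*^2(p)}{n}.
$$

*The lower bound remains valid if the supremum is restricted to distributions whose copula is infinitely differentiable on $[0,1]^2$.*

Such copulas satisfy both assumptions of [6]. The lower bound applies in particular to every data-dependent choice of the degree and to every bias correction.

**Theorem 2.4 (Efficiency of Bernstein smoothing).** *For all $m,n\ge1$ and $p\in(0,1]$, almost surely,*

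$$
|\widehat\rho_{m,n}(p)-\widehat\rho_n(p)|\le\frac{48}{p}\Big(\frac1m+\frac1n\Big),\qquad
\widehat\rho_{m,n}(p)\le1-\frac1c\min\Big(1,\frac1{mp}\Big).\tag{2.2}
$$

*Consequently, for deterministic sequences $m=m(n)$ and $p=p(n)$ with $np\to\infty$,*

$$
\frac{n\,\mathcal R_{n,p}(\widehat\rho_{m,n})}{\sigma_*^2(p)}\longrightarrow
\begin{cases}1,&\text{if }m^2p/n\to\infty,\\ \infty,&\text{if }m^2p/n\to0.\end{cases}
$$

At a fixed threshold, the degree condition of [6] therefore gives an estimator whose worst-case risk cannot be improved to first order. For $m=\lfloor n^{2/3}\rfloor$, this remains true while $pn^{1/3}\to\infty$, and it fails when $pn^{1/3}\to0$. The choice $m=n$, which gives the empirical beta copula [9], is asymptotically minimax whenever $np\to\infty$.

## 3. Confidence intervals via the sharp variance bound

Since $\sigma_*(p)$ is known, it can take the place of a bootstrap estimate of scale. Let $z_{1-\alpha/2}$ be the standard normal quantile of order $1-\alpha/2$.

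**Corollary 3.1 (Coverage uniformly over copulas).** *Fix $\alpha\in(0,1)$. If $np\to\infty$ and $m^2p/n\to\infty$, then*

$$
\inf_C\ \mathsf P\Big\{|\widehat\rho_{m,n}(p)-\rho(p)|\le z_{1-\alpha/2}\,\frac{\sigma_*(p)}{\sqrt n}\Big\}\longrightarrow1-\alpha.
$$

These intervals are pointwise in $p$, and they are conservative when $\sigma_C(p)<\sigma_*(p)$. Their length is known before sampling. For example, $\sigma_*(0.1)\approx4.86$, so a half-width of $0.1$ at nominal level 95% corresponds to about 9100 observations.

## 4. Summary and outlook

When $np\to\infty$, the smallest worst-case mean squared error for $\rho(p)$ is asymptotically $\sigma_*^2(p)/n$. If also $p\to0$, this is asymptotically $9/(4np)$. Bernstein smoothing attains the bound when $m\gg\sqrt{n/p}$. These worst-case statements are compatible with the finite-sample gains near independence reported in [6].

Two questions are not settled here. If $m^2p/n$ has a finite positive limit, (2.2) shows that the Bernstein estimator is rate-optimal, but we have not computed its constant. Also, the least favorable copula changes with $p$, so the exact constant for a loss integrated over thresholds is a separate extremal problem.

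## Appendix A. Proof of the main results

We repeatedly use $p^3/12\le D(p)\le p^3/3$ and the identity $\int_{[0,p]^2}C=\mathsf E\,g(U)g(V)$.

### Proof of Proposition 2.1

Let $F_n$ be the empirical distribution function of the $U_i$, and let $\omega=\sup_{u\le p}|F_n(u)-u|$. Then $\|\omega\|_{L^6}\le c\sqrt{p/n}$. For $p\le1/2$, this follows from the inequalities of Doob and Rosenthal, because $\{F_n(u)-u\}/(1-u)$ is a martingale. For $p>1/2$, it follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

The differences $\delta_i=g(\widehat U_i)-g(U_i)$ satisfy $|\delta_i|\le\omega$, and at most $n(p+\omega)$ of them are nonzero. The remainders $\delta_i+\mathbf 1\{U_i<p\}(\widehat U_i-U_i)$ are bounded by $2\omega$. They vanish unless exactly one of $U_i,\widehat U_i$ is below $p$, which happens for at most $n\omega+1$ indices.

Expand the products in $\int_{[0,p]^2}C_n=n^{-1}\sum_ig(\widehat U_i)g(\widehat V_i)$. With $W_i=(U_i,V_i)$, this gives

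$$
\int_{[0,p]^2}C_n=\frac1n\sum_ig(U_i)g(V_i)-\frac1{n^2}\sum_{i,j}\phi(W_i,W_j)+r_n,
$$

where

$$
\phi(w,w')=\mathbf 1\{u<p\}g(v)(\mathbf 1\{u'\le u\}-u)+\mathbf 1\{v<p\}g(u)(\mathbf 1\{v'\le v\}-v).
$$

Here $|r_n|$ is at most $2p\omega(\omega+1/n)+(p+\omega)\omega^2/2$, plus the same expression for the second margin. Since $1/n\le\sqrt{p/n}\le p$, we have $\|r_n\|_{L^2}\le cp^2/n$.

Let $\bar\phi(w')=\mathsf E\phi(W_1,w')$. Then

$$
\mathsf E\phi(w,W_1)=0,\qquad \mathsf E\phi(W_1,W_2)^2\le4p^4,\qquad|\bar\phi|\le2p^2,\qquad|\phi(w,w)|\le2p\,\mathbf 1\{u<p\}.
$$

The kernel $\phi(w,w')-\bar\phi(w')$ is centered in each argument, so its off-diagonal terms are orthogonal for distinct unordered pairs. Hence both the diagonal and the off-diagonal parts of $n^{-2}\sum_{i,j}\{\phi(W_i,W_j)-\bar\phi(W_j)\}$ have $L^2$ norm at most $cp^2/n$. Finally,

$$
h(u,v)-\mathsf Eh=g(u)g(v)-\mathsf Eg(U)g(V)-\bar\phi(u,v).
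$$

Dividing by $D(p)$ completes the proof. ∎

### Proof of Theorem 2.2

Put $\gamma=-2h$ and $\kappa=\max_{0\le t\le1}t^5(1-t)=5^5/6^6$. We must show that $\mathsf{Var}\,\gamma\le q^5(1-q)$.

The *projections* of a function of independent variables are its conditional expectations given one variable. By orthogonality, their variances sum to at most the variance of the function.

**Step 1: decomposition by quadrants.** Use the coordinates $z=(x,y)=(g(u),g(v))$. Let $\nu$ be the law of $(g(U),g(V))$ with the mass at the origin removed. It is carried by

$$
S=\{x>0,\ y>0\},\qquad A=\{x>0,\ y=0\},\qquad A'=\{x=0,\ y>0\},
$$

and both of its margins equal Lebesgue measure on $(0,p]$. Write

$$
s=\nu(S),\qquad a=\nu(A)=\nu(A')=p-s,\qquad T=s+2a\le1.
$$

In these coordinates,

$$
\gamma(x,y)=2\int_S\big(y'\mathbf 1\{x'<x\}+x'\mathbf 1\{y'<y\}\big)\,d\nu(x',y')-2xy,\tag{A.1}
$$

and $\gamma(0,0)=0$. If $s=0$, then $\gamma=0$ almost surely, so assume $s>0$.

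In this proof, $Z=(X,Y)$ has law $\nu(\cdot\mid S)$, with marginal distribution functions $F_0,G_0$. Let $\xi\sim F$ and $\eta\sim G$ be the nonzero coordinates of points drawn from $\nu(\cdot\mid A)$ and $\nu(\cdot\mid A')$. If $a=0$, take $F$ and $G$ uniform on $(0,p]$. The variables $Z,\xi,\eta$ are independent, and ties have probability zero. Put $\alpha=\mathsf P(\xi>X)$ and $\beta=\mathsf P(\eta>Y)$.

Define four kernels with values in $\{0,1\}$:

- $K_0(z,z',z'')=1$ if the $y$-ranks of the three points, listed by increasing $x$, are $231$, $312$ or $321$.
- $K_1(z,z';\xi)=1$ if $\xi$ exceeds the $x$-coordinate of whichever of $z,z'$ has the larger $y$.
- $K_2(z,z';\eta)$ is defined in the same way, with the coordinates exchanged.
- $K_3(z;\xi,\eta)=1-\mathbf 1\{\xi<x,\ \eta<y\}$.

Let $k_j$ be the mean of $K_j$, and let $d_j(z)$ be its projection on a point of $S$. Let $e_1,e_3$ be the projections of $K_1,K_3$ on $\xi$, and let $e_2,e_3'$ be those of $K_2,K_3$ on $\eta$.

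Inspection of the six patterns shows that $2-K_0$ counts the orderings $(i,j,l)$ of the three points with $x_j<x_i$ and $y_l<y_i$. Taking expectations of this count and of the other kernels gives

$$
\begin{aligned}
d_0(z)&=2\mathsf E[G_0(Y)\mathbf 1\{X<x\}+F_0(X)\mathbf 1\{Y<y\}]-2F_0(x)G_0(y),\\
d_1(z)&=\alpha+\mathsf E[F(X)\mathbf 1\{Y<y\}]-F(x)G_0(y),\qquad d_3(z)=1-F(x)G(y),\\
e_1(x)&=2\mathsf E[G_0(Y)\mathbf 1\{X<x\}],\qquad e_3(x)=\beta+\mathsf E[G(Y)\mathbf 1\{X<x\}],
\end{aligned}
$$

with symmetric formulas for $d_2,e_2,e_3'$. Substituting $x=sF_0(x)+aF(x)$ and $y=sG_0(y)+aG(y)$ in (A.1), and likewise for $x',y'$, we obtain

$$
\gamma=\begin{cases}
s^2d_0+2sa(d_1+d_2-\alpha-\beta)+2a^2(d_3-1)&\text{on }S,\\
s^2e_1+2sa(e_3-\beta)&\text{on }A,\\
s^2e_2+2sa(e_3'-\alpha)&\text{on }A'.
\end{cases}\tag{A.2}
$$

Let $\mu=\int\gamma\,d\nu$ and $\Psi(\tau)=\tau\int\gamma^2d\nu-\mu^2$, so that $\mathsf{Var}\,\gamma=\Psi(1)$.

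**Step 2: $\Psi(\tau)\le\kappa\tau^6$ for every $\tau\ge T$.** Define a symmetric kernel $K$ with values in $[0,1]$, according to the sets that contain its three arguments:

| Type of triple | $SSS$ | $SSA$ | $SSA'$ | $SAA'$ | $SAA$ | $SA'A'$ | no point in $S$ |
|---|---|---|---|---|---|---|---|
| $K$ | $K_0$ | $K_1$ | $K_2$ | $K_3$ | $\alpha$ | $\beta$ | $(2+\alpha+\beta)/4$ |

By (A.2), on each of $S$, $A$ and $A'$,

$$
\iint K(z,\cdot,\cdot)\,d\nu\,d\nu=\gamma(z)+\delta,\qquad\delta=2sa(\alpha+\beta)+a^2(2+\alpha+\beta).
$$

Note that $0\le\delta\le4sa+4a^2\le T^2$. Add mass $\tau-T$ at the origin, and set $K=\delta/T^2$ on every triple that contains the origin. The double integral becomes $\gamma(z)+\delta\tau^2/T^2$ everywhere, including at the origin.

After the measure is normalized to have mass one, the projection of $K$ is $\gamma/\tau^2+\delta/T^2$, and its variance is $\Psi(\tau)/\tau^6$. Lemma B.1(ii) proves the claim.

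**Step 3: reduction to a quadratic inequality.** Steps 3 and 4 prove that

$$
\Psi(T)\le(s+a)^5a\qquad\text{if }s\le4a.\tag{A.3}
$$

For fixed laws of $Z,\xi,\eta$, both sides are homogeneous of degree six in $(s,a)$, by (A.2). In these two steps we therefore take $(s,a)=(r,1)$ with $0<r\le4$, and write

$$
P=r+1,\qquad T=r+2,\qquad R=r^2+4r+2.
$$

The goal is $\Psi(T)\le P^5$.

We first sharpen the orthogonality bound for $K_1$ to

$$
2\mathsf{Var}\,d_1+\mathsf{Var}\,e_1\le k_1(1-k_1)-(\alpha-k_1)^2.\tag{A.4}
$$

Condition on $\xi$, and put $t=F_0(\xi)$ and $f(z)=t-\mathsf EK_1(z,Z;\xi)$. Then

$$
f(z)=\begin{cases}\mathsf P(X<\xi,\ Y<y)\in[0,t],&x>\xi,\\-\mathsf P(X>\xi,\ Y<y)\in[t-1,0],&x<\xi.\end{cases}
$$

Hence $\mathsf E|f|=t(1-t)$, and $\theta:=\mathsf Ef=t-e_1(\xi)$. Since $\mathsf Ef^2\le t\,\mathsf Ef_++(1-t)\mathsf Ef_-$,

$$
2\mathsf{Var}f\le t(1-t)+(2t-1)\theta-2\theta^2=e_1(\xi)\{1-e_1(\xi)\}-\theta^2.
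$$

Averaging over $\xi$ and applying Jensen's inequality proves (A.4). The same bound holds for $K_2$, with $\beta$ in place of $\alpha$.

Let $v_S,v_A,v_{A'}$ be the conditional variances of $\gamma$ on the three sets. The coefficients of the projections in each line of (A.2) sum to at most $R$. The Cauchy–Schwarz inequality therefore gives

$$
\begin{aligned}
\frac{rv_S+v_A+v_{A'}}{rR}\le{}&r^2\mathsf{Var}\,d_0+r\sum_{j=1}^2(2\mathsf{Var}\,d_j+\mathsf{Var}\,e_j)\\
&+2(\mathsf{Var}\,d_3+\mathsf{Var}\,e_3+\mathsf{Var}\,e_3').
\end{aligned}\tag{A.5}
$$

The last parenthesis is at most $k_3(1-k_3)$.

Introduce new variables by

$$
\begin{gathered}
k_0=\tfrac12+u_0,\qquad k_1=\tfrac12+u_1+u_2,\qquad k_2=\tfrac12+u_1-u_2,\qquad k_3=\tfrac12+u_3,\\
\alpha=k_1+\theta_1+\theta_2,\qquad\beta=k_2+\theta_1-\theta_2.
\end{gathered}
$$

By (A.2), the conditional means of $\gamma$ satisfy $\bar\gamma_A-\bar\gamma_{A'}=2r(Tu_2+2\theta_2)$ and

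$$
\Delta:=\tfrac12(\bar\gamma_A+\bar\gamma_{A'})-\bar\gamma_S=1-r^2u_0+r(r-2)u_1+2r\theta_1+2(r-1)u_3.
$$

Splitting the variance into its parts within and between the three sets gives

$$
\Psi(T)=T(rv_S+v_A+v_{A'})+2r\Delta^2+2Tr^2(Tu_2+2\theta_2)^2.
$$

The variables $u_2,\theta_2$ are eliminated by the identity

$$
(\alpha-\beta)^2+R(u_2^2+\theta_2^2)-(Tu_2+2\theta_2)^2=2(u_2-r\theta_2)^2+(2+4r-r^2)\theta_2^2,
$$

whose right side is nonnegative for $0<r\le4$. Combining these formulas with (A.4) and (A.5), we obtain

$$
\frac{\Psi(T)}{rT}\le r^2R\,\mathsf{Var}\,d_0+\frac{RP}2-2rR(u_1^2+\theta_1^2)-2Ru_3^2+2r(\alpha-\beta)^2+\frac2T\Delta^2.\tag{A.6}
$$

**Step 4: proof of (A.3).** The definition of $K_3$ gives $k_3\ge\max(\alpha,\beta)$. We also use the following form of the Cauchy–Schwarz inequality:

$$
\ell^2\le LQ,\quad0<L<T/2\quad\Longrightarrow\quad\frac2T(b+\ell)^2-Q\le\frac{b^2}{T/2-L}.\tag{A.7}
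$$

*Case $0<r\le3$.* Use $|\alpha-\beta|\le k_3$, and $\mathsf{Var}\,d_0\le1/12-u_0^2/3$ from Lemma B.1(i). With $w=u_3-r/(2PT)$, inequality (A.6) gives

$$
\frac{\Psi(T)}{rT}\le\frac{R(r^2+6r+6)}{12}+\frac r2+\frac{r^2}{2PT}+\frac2T(b+\ell)^2-Q,
$$

where $b=2(r^2+P)/(PT)$ and

$$
\begin{aligned}
\ell&=-r^2u_0+r(r-2)u_1+2r\theta_1+2(r-1)w,\\
Q&=\tfrac13r^2Ru_0^2+2rR(u_1^2+\theta_1^2)+2PTw^2.
\end{aligned}
$$

Here $\ell^2\le LQ$ with

$$
L=\frac{r(r^2+2r+8)}{2R}+\frac{2(r-1)^2}{PT},\qquad\frac T2-L=\frac{r\{4R+r(3-r)\}}{RPT}\ge\frac{4r}{PT}.
$$

By (A.7),

$$
\Psi(T)\le\frac{rTR(r^2+6r+6)}{12}+\frac{r^2T}2+\frac{r^3/2+(r^2+P)^2}{P}.
$$

The last fraction is at most $r^3+2r^2+P$. Expanding, we find

$$
12\{P^5-\Psi(T)\}\ge r(24+2r^2+8r^3-r^5).
$$

The right side is positive, because $(24+2r^2+8r^3)/r^5$ is decreasing and equals $258/243$ at $r=3$.

*Case $3\le r\le4$.* Put $\lambda=u_1+\theta_1$ and $\lambda'=(u_1-\theta_1)/2$. Use $|\alpha-\beta|\le2k_3-\alpha-\beta=2(u_3-\lambda)$. Then (A.6) gives

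$$
\frac{\Psi(T)}{rT}\le r^2R\,\mathsf{Var}\,d_0+\frac{RP}2+\frac2T(1-r^2u_0+\ell)^2-Q,\tag{A.8}
$$

where now

$$
\begin{aligned}
\ell&=\tfrac12r^2\lambda+2(r-1)u_3+r(r-4)\lambda',\\
Q&=r(R-8)\lambda^2+16r\lambda u_3+2(r^2+2)u_3^2+4rR\lambda'^2.
\end{aligned}
$$

The $(\lambda,u_3)$ block of $Q$ has determinant $2rJ$, where $J=r^4+4r^3-4r^2-24r-12>0$. Thus $Q$ is positive definite. Inverting its matrix gives $\ell^2\le(L_1+L_2)Q$, with

$$
L_1=\frac{r^5+8r^4-14r^3-72r^2+128r-48}{4J},\qquad L_2=\frac{r(4-r)^2}{4R}\le\frac{4-r}{30}.
$$

Moreover,

$$
60J\Big(\frac{10r-7}{30}-L_1\Big)=5r^5-54r^4+74r^3+656r^2-1824r+888.
$$

This polynomial equals $159$ at $r=3$ and $120$ at $r=4$. It is concave on $[3,4]$, since its second derivative is convex there with endpoint values $-488$ and $-880$. It is therefore positive, and (A.7) applies with

$$
L=\frac{3r-1}{10},\qquad \frac T2-L=\frac{2r+11}{10}.
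$$

Take $k$ from Lemma B.1(iii) applied to $K_0$, and put $\zeta=r^2k\ge0$ and $b=1+r^2/2$. Then $|1-r^2u_0|\le b-\zeta$. Since $R/r^2\ge17/8$, we also have $r^2R\,\mathsf{Var}\,d_0\le R\zeta/3-7\zeta^2/8$. Finally,

$$
\frac{P^5}{rT}-\frac{RP}2=Pb+\frac{P}{P^2-1}\ge Pb+\frac15.
$$

By (A.7) and (A.8), it remains to show that

$$
Pb+\frac15-\frac{R\zeta}3+\frac{7\zeta^2}8-\frac{10(b-\zeta)^2}{2r+11}\ge0.
$$

After multiplication by $2r+11$, the left side is $c_2\zeta^2-c_1\zeta+c_0$, where

$$
\begin{aligned}
c_2&=\frac{14r-3}8\in\Big(0,\frac{53}8\Big],\\
c_1&=\frac{16c_2+(r-4)(2r^2-3r+8)}3\le\frac{16}3c_2,\\
c_0&=b(1+13r-3r^2)+\frac{2r+11}5.
\end{aligned}
$$

The function $b(1+13r-3r^2)$ has second derivative $-18r^2+39r-5<0$ on $[3,4]$, and its endpoint values are $71.5$ and $45$. Hence $c_0>48$, and

$$
c_2\zeta^2-c_1\zeta+c_0\ge c_0-\frac{64}9c_2>48-\frac{424}9>0.
$$

This proves (A.3).

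**Step 5: conclusion.** Return to the original scale. If $p\ge5/6$, Step 2 with $\tau=1$ gives $\mathsf{Var}\,\gamma\le\kappa$, as required.

Suppose that $p<5/6$. Integrating (A.1) gives $\mu=2\int_S(px+py-3xy)\,d\nu$. Since $px+py\ge2xy$, we have $\mu\ge-2\int_Sxy\,d\nu\ge-2p^3/3$. For an upper bound, write

$$
2(px+py-3xy)=\varphi(x)+\varphi(y)-3(x+y-p)^2,\qquad\varphi(x)=3x^2-4px+\tfrac32p^2>0.
$$

This gives $\mu\le2\int_0^p\varphi=p^3$. Thus $\mu^2\le p^6$.

Let $\tau=\max(T,6p/5)\le1$. We claim that $\Psi(\tau)\le p^5(\tau-p)$. If $\tau=6p/5$, this is Step 2, because $\kappa\tau^6=p^6/5$. If $\tau=T$, then $s\le4a$, and this is (A.3). Rearranging,

$$
\tau\Big(\int\gamma^2d\nu-p^5\Big)\le\mu^2-p^6\le0.
$$

Since $\tau\le1$, it follows that $\int\gamma^2d\nu-p^5\le\mu^2-p^6$. This is the bound $\mathsf{Var}\,\gamma\le p^5(1-p)$.

For $C^{[q]}$ we have $a=0$, and $K_0=1$ exactly when all three points come from the countermonotone block. By (A.2), $\gamma=q^2\mathbf 1\{U\le q\}$ almost surely, and its variance is $q^5(1-q)$. ∎

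### Proof of Theorem 2.3

The upper bound follows from Proposition 2.1, Theorem 2.2 and $\sigma_*^2(p)\ge9/(4p)$.

For the lower bound, let $H_1$ be uniform on the segment from $(0,\frac12)$ to $(\frac12,0)$, and let $H_0$ be uniform on the segment from $(\frac12,\frac12)$ to $(1,1)$. The mixture $tH_1+(1-t)H_0$ has copula $C^{[t]}$. For $t\le p$, its lower-tail Spearman's rho is

$$
\psi(t)=1-\frac{t^3}{6D(p)}.
$$

Allow the estimator to see the mixture labels as well. The model then has a Bernoulli likelihood, with Fisher information $I(t)=1/\{t(1-t)\}$ per observation.

Let $w$ be a smooth prior density on a compact subinterval of $(0,1)$ that vanishes at the endpoints. The van Trees inequality [2] states that the Bayes mean squared error of every estimator of $\psi(t)$ is at least

$$
\frac{(\int\psi'w)^2}{n\int Iw+\int(w')^2/w}.
$$

Take the squared-cosine density on $[(1-\varepsilon)q,q]$, for which $\int(w')^2/w=4\pi^2/(\varepsilon q)^2$. On this interval,

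$$
-\psi'\ge\frac{(1-\varepsilon)^2q^2}{2D(p)},\qquad \frac1I\ge(1-\varepsilon)q(1-q).
$$

The Bayes risk is therefore at least

$$
\frac{\sigma_*^2(p)}n\cdot\frac{(1-\varepsilon)^5}{1+4\pi^2/(nq\varepsilon^2)}.
$$

Choosing $\varepsilon=(np)^{-1/3}/2$ and using $q\ge5p/6$ gives the lower bound.

For the last assertion, fix $n$ and $p$. Replace $H_0,H_1$ by sequences of laws that converge weakly to them and have positive, infinitely differentiable densities on $[0,1]^2$. The mixtures then have infinitely differentiable copulas, and the bound for estimating $\psi(t)$ is unchanged.

The distribution functions of the mixtures converge uniformly, and uniformly in $t$, because $H_0$ and $H_1$ are continuous. By the Lipschitz property of copulas, the supremum distance between two copulas is at most three times that between the corresponding distribution functions. Hence $\rho(p)\to\psi(t)$ uniformly in $t$. The triangle inequality in $L^2$ transfers the bound to $\rho(p)$. ∎

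### Proof of Theorem 2.4

Let $g_m(u)=\int_0^p\mathsf P\{\mathrm{Bin}(m,t)\ge mu\}\,dt\in[0,p]$. For every copula, $\int_{[0,p]^2}B_mC=\mathsf E\,g_m(U)g_m(V)$.

For $u>0$ and $j=\lceil mu\rceil$, the value $g_m(u)$ is the mean of $g$ under the $\mathrm{Beta}(j,m+1-j)$ law. Jensen's inequality gives $g_m(u)\ge g\{j/(m+1)\}\ge g(u)-1/m$. Since $\int_0^1g_m=p^2/2=\int_0^1g$,

$$
\int_0^1|g_m-g|=2\int_0^p(g-g_m)_+\le\frac{2p}m.
$$

Therefore $|\int_{[0,p]^2}(B_mC-C)|\le4p^2/m$ for every copula.

Apply this to the bilinear interpolant of $C_n$ on the grid of mesh $1/n$, which is a copula within uniform distance $2/n$ of $C_n$. Because $B_m$ is a contraction in the supremum norm,

$$
\Big|\int_{[0,p]^2}(B_mC_n-C_n)\Big|\le4p^2\Big(\frac1m+\frac1n\Big).
$$

This proves the first inequality in (2.2).

For the second, let $M(u,v)=\min(u,v)$. We have $C_n\le M$, so $B_mC_n\le B_mM\le M$, where the last step uses the concavity of $M$. On the diagonal,

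$$
\epsilon(u):=(M-B_mM)(u,u)=\frac{\mathsf E|N_u-N_u'|}{2m}.
$$

The variable $N_u-N_u'$ has variance $b=2mu(1-u)$ and fourth moment at most $b+3b^2$. By Hölder's inequality, $(\mathsf E|N_u-N_u'|)^2\ge b^2/(1+3b)$. Thus $\epsilon(u)^2\ge\min(u^2,u/m)/16$ for $u\le1/2$.

The function $M-B_mM$ is 1-Lipschitz in $v$ and vanishes at $v=0$, so its integral over $v\in[0,u]$ is at least $\epsilon(u)^2/2$. Integrating over $u\in[p/4,p/2]$ and dividing by $D(p)$ proves the second inequality in (2.2).

The first limit follows from the first inequality in (2.2) and Theorem 2.3. For the second limit, take $C=M$, for which $\rho(p)=1$. The risk ratio is then at least $c^{-1}\min\{np,\ n/(m^2p)\}$, which tends to infinity. ∎

### Proof of Corollary 3.1

By Proposition 2.1 and (2.2), uniformly in $C$,

$$
\frac{\sqrt n\{\widehat\rho_{m,n}(p)-\rho(p)\}}{\sigma_*(p)}=\sum_{i=1}^n\frac{h(U_i,V_i)-\mathsf Eh}{\sqrt n\,D(p)\sigma_*(p)}+o_{L^2}(1).
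$$

The summands are bounded by $c/\sqrt{np}$, and the variance of the sum is at most one by Theorem 2.2. Along any sequence of copulas, every subsequence therefore has a further subsequence on which the sum converges to $N(0,v)$ for some $v\in[0,1]$, by Lindeberg's theorem. The lower limit of the worst-case coverage is thus at least $1-\alpha$. For $C=C^{[q]}$ the variance equals one, so the coverage tends to $1-\alpha$. ∎

## Appendix B. Projections of kernels of order three

Part (i) of the next lemma is Hoeffding's variance inequality [3]. Part (ii) is equivalent to the case of three centered summands of the bound in [5, Section 4]. We include a direct variational proof so that the paper is self-contained.

**Lemma B.1.** *Let $Z_1,Z_2,Z_3$ be independent and identically distributed, and let $K$ be a symmetric measurable kernel with values in $[0,1]$. Put $d(z)=\mathsf EK(z,Z_2,Z_3)$, $e=\mathsf Ed(Z_1)$ and $v=\mathsf{Var}\,d(Z_1)$. Then:*

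*(i) $v\le e(1-e)/3$;*

*(ii) $v\le\kappa=5^5/6^6$;*

*(iii) $v\le k/3-7k^2/17$ for some $k\in[0,\min(e,1-e)]$.*

**Proof of (i).** By orthogonality, $3v\le\mathsf{Var}\,K\le e(1-e)$.

**Proof of (ii).** By approximation with step kernels, it suffices to treat a finite space. Maximize $v$ over the kernel and the point masses, and discard points of mass zero. Suppose that $v>\kappa$, and note that $\kappa>1/15$.

Put $f=d-e$, $\Sigma=f(Z_2)+f(Z_3)$ and $K_z=K(z,Z_2,Z_3)$. Varying the kernel shows that $K=1$ on triples whose $f$-values have a positive sum, and $K=0$ on triples whose $f$-values have a negative sum. Varying the masses shows that $f(z)^2+2\mathsf E(K_z\Sigma)$ does not depend on $z$. Its mean is $5v$, so

$$
f(z)^2+2\mathsf E(K_z\Sigma)=5v\qquad\text{for all }z.\tag{B.1}
$$

Let $u=f(z^*)=\max f>0$. Take any $z$ with $f(z)=-\ell\le0$, and put $\lambda=\ell+u\le1$. The variables $K_z$, $1-K_{z^*}$ and $K_{z^*}-K_z$ are nonnegative and sum to one. Split $\mathsf E\Sigma^2=2v$ accordingly, and apply the Cauchy–Schwarz inequality and (B.1) to each part. This gives

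$$
8v\ge\frac{(5v-\ell^2)^2}{e-\ell}+\frac{(5v-u^2)^2}{1-e-u}+(\ell-u)^2\lambda.\tag{B.2}
$$

A fraction with zero denominator has zero numerator and is read as zero.

We claim that

$$
\lambda\ge\tfrac12\quad\text{and}\quad u/2\le\ell\le2u\quad\text{cannot both hold.}\tag{B.3}
$$

If they did, then $|\ell-u|\le\lambda/3$. Applying $x^2/y\ge4\lambda x-4\lambda^2y$ to both fractions in (B.2) would give

$$
8v\ge40\lambda v-4\lambda^2+\tfrac{17}9\lambda^3.
$$

Since $v>1/15$, this implies $85\lambda^3-180\lambda^2+120\lambda-24<0$. But this cubic is positive at $1/2$ and at $1$. At its critical points $(12\pm\sqrt8)/17$ it equals $(72-80\lambda)/17>0$. This proves (B.3).

Suppose first that $0<d<1$ everywhere, and let $z$ minimize $f$. The conditions $d(z)>0$ and $d(z^*)<1$ force $\ell\le2u$ and $u\le2\ell$. Also $\lambda\ge2\sqrt v>1/2$. This contradicts (B.3).

Otherwise, after replacing $K$ by $1-K$ if necessary, $d$ vanishes somewhere. Then (B.1) gives $5v=e^2$, so $1/e<216/125=1.728$. If $f>0$ throughout $\{d>0\}$, then $K$ is the indicator that all three points lie in this set. In that case $v=t^5(1-t)\le\kappa$, where $t$ is the mass of the set. Hence there is a point $z$ with $0<d(z)\le e$, that is, $0\le\ell<e$.

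For this point, (B.1) gives $e^2-\ell^2\le4u(e-\ell)$. Thus $e+\ell\le4u$, which implies $\ell\le2u$ and $x:=u/e\ge1/4$. Since $u\le1-e<e$, the second numerator in (B.2) is positive. Its denominator is then positive too, so $x<0.728$. Dividing (B.2) by $e^3$ yields

$$
2.77>b+\chi(x),\qquad\chi(x)=\frac{(1-x^2)^2}{0.728-x},
$$

where $b\ge0$ is defined by

$$
e^3b=(e+\ell)^2(e-\ell)+(\ell-u)^2\lambda=e^3+u^3+\ell(e+u)(e-u-\ell).
$$

The function $\chi$ is increasing on $[0,0.728)$, since $\chi'$ has the sign of $1-2.912x+3x^2>0$. As $\chi(1/4)>1.83$ and $\chi(2/3)>5$, we obtain $b<1$ and $x<2/3$. Therefore $\ell>e-u>u/2$ and $\lambda>e>1/2$. This again contradicts (B.3).

**Proof of (iii).** Let $k_*=17/42$, so that $k_*/3-7k_*^2/17=17/252>\kappa$. If $\min(e,1-e)\ge k_*$, take $k=k_*$ and use (ii).

Otherwise, by symmetry, assume that $e=1-k$ with $k<k_*$. Then $t=\frac56e^{-1/3}<1$. Multiply all masses by $t$, add a new point of mass $1-t$, and set $K=0$ on every triple that contains it. Part (ii) gives $t^5\{v+(1-t)e^2\}\le\kappa$, that is,

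$$
v\le\varphi(k):=(1-k)^{5/3}-(1-k)^2.
$$

The power series of $\varphi$ begins with $k/3-4k^2/9$, and all its later coefficients are positive. Hence $\{\varphi(k)-k/3\}/k^2$ is increasing. Since $\varphi(k_*)\le\kappa$, its value at $k_*$ is less than $-7/17$. This proves (iii). ∎
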